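# Optimal Matrix Mechanisms for Adaptively Chosen Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix mechanism must be given its workload in advance. We determine the cost of removing this requirement. We give a Gaussian mechanism for linear queries on $N$ inputs, where an analyst who knows the data chooses both inputs and queries adaptively. Given the scale of the hindsight optimum to within a polynomial factor, its expected total squared error is $O(\log N)$ times that of the best factorization in hindsight. This factor is optimal among all online mechanisms, even for nonadaptive queries. The mechanism is an incremental form of the fixed-point equation of Denisov et al., and it extends their approach to adaptive optimizers, a problem they left open. The same recursion gives the optimal competitive ratio for online $\gamma_2$ factorization. It also gives an interactive mechanism whose error is within a polylogarithmic factor of the best offline private algorithm, for every workload and every data set size.

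## 1 Introduction and background

Many private computations release a linear function $Ax$ of sensitive data $x\in\mathbb R^N$. The matrix mechanism [2] factors the workload as $A=BC$ and releases $B(Cx+z)$ with Gaussian $z$. Denisov et al. [1] showed that this remains private when the inputs arrive as an adaptive stream. They characterized the best factorization by a fixed-point equation and applied it to SGD, whose iterates are linear in the gradients.

All of this assumes that $A$ is known beforehand. That fails for AdaGrad, Adam and restarted momentum, whose coefficients depend on the trajectory. It also fails in interactive data analysis. Extending the approach to adaptive optimizers is posed as an open question in [1, Appendix B].

There are two obstacles. First, the mechanism must spend each person's privacy budget without knowing which queries will follow. Second, the queries may depend on the noise. Suppose an analyst asks for all $N$ coordinates and receives $x+z$. If the analyst then asks the query $z/\|z\|$ another $N$ times, reusing $x+z$ gives total squared error about $N^2$. Had the same workload been fixed in advance, the error would be $2N$.

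**Prior approaches.** Offline, factorization mechanisms are nearly optimal for every workload on large data sets [3, 5]. Combined with a projection step, they are optimal in squared error up to polylogarithmic factors for every data set size [3, 4]. In the interactive setting, private multiplicative weights [6] gives a worst-case guarantee that does not adapt to the structure of the workload. Bun, Steinke and Ullman [7] showed that online queries can be much harder than offline queries over very large universes.

The closest work is recent. Nikolov, Tang and Ullman [8] introduced online matrix factorization and obtained a polylogarithmic competitive ratio for nonadaptive queries. Nikolov and Tang [9] observe that the resulting error bound breaks for adaptive queries, and they give a mechanism for that setting. Our aim is to find the exact order of the overhead.

**Contributions.**

- We give a mechanism for adaptive inputs and adaptive queries with overhead $O(\log N)$ in total squared error (Theorem 2.1). It needs no bound on the number of queries. Every online mechanism has overhead $\Omega(\log N)$, even on nonadaptive queries (Theorem 2.2).
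- We give an online $\gamma_2$ factorization with competitive ratio $2\sqrt{\ln 2N}$, which is optimal up to a constant (Theorem 3.3).
- We obtain matrix mechanisms for adaptive optimizers, including full-matrix preconditioners, with overhead polylogarithmic in the model dimension (Corollary 4.1).
- For data sets of bounded size, we compete with all offline private algorithms, linear or not (Theorem 5.1).

The analysis draws on the square-root potential of AdaGrad [12, 13], the monotonicity of operator means [14], and ideas from online load balancing [15].

**Notation and conventions.** Monotonicity of matrices refers to the order $\preceq$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\dagger$ for the pseudoinverse. The coordinates of $x$ are partitioned into *blocks*. Two inputs are neighbors if they differ in one block, by a vector of norm at most $1$. In the *scalar case* all blocks are singletons. The map $\mathcal B$ takes the block-diagonal part of a matrix. Define
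$$\mathrm{OPT}(A)=\min\{\|B\|_F^2:\ A=BC,\ \ \mathcal B(C^\top C)\preceq I\}.$$
The best matrix mechanism satisfying $\mu$-Gaussian differential privacy ($\mu$-GDP) [10] has expected total squared error $\mathrm{OPT}(A)/\mu^2$. Finally, $\gamma_2(A)$ is the least product, over $A=BC$, of the largest row norm of $B$ and the largest column norm of $C$.

## 2 Adaptive streams and adaptive workloads

An analyst and a mechanism interact for a bounded number of rounds, which the mechanism does not know. In round $t$ the analyst may supply the values of new blocks of $x$. It then asks a query $a_t\in\mathbb R^N$ supported on the blocks supplied so far, and it receives an answer $r_t$. All of its choices, including when to stop, may depend on the data and on earlier answers. Let $A$ be the random matrix with rows $a_t^\top$, and let
$$\mathrm{Err}=\sum_t(r_t-a_t^\top x)^2 .$$

Privacy is defined by the adaptive game of [1]. The analyst supplies two neighboring streams, and the mechanism runs on one of them. The analyst's two possible views must satisfy $\mu$-GDP.

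We use one composition theorem [11]. Suppose each release is $F_t+z_t$, where $z_t$ is a fresh standard Gaussian vector and the statistic $F_t$ is chosen adaptively. If its values $F_t,F_t'$ on the two streams always satisfy $\sum_t\|F_t-F_t'\|^2\le\mu^2$, then the interaction is $\mu$-GDP.

**Theorem 2.1.** *Let $0<B_0\le B_1$ and $L=\ln\big(N(2+4B_1/B_0)\big)$. Put $\kappa=L$ in the scalar case and $\kappa=L^2$ otherwise. Algorithm 1 with $\sigma^2=\kappa/\mu^2$ is $\mu$-GDP against every analyst. If the analyst always has $\mathrm{OPT}(A)\le B_1$, then every query is answered and*
$$\mathbb E\,\mathrm{Err}\ \le\ \frac{\kappa}{\mu^2}\,\big(4\,\mathbb E\,\mathrm{OPT}(A)+B_0\big).$$

In the scalar case the overhead is therefore $O(\log N)$ whenever $\mathrm{OPT}(A)$ is known to within a factor $N^{O(1)}$. This cannot be improved by non-Gaussian noise or by nonlinear estimators.

**Theorem 2.2.** *In the scalar case, let $N=4^r$ with $r\ge4$, and let $\mu\le1$. There is a distribution on nonadaptive workloads with $m=r2^r$ rows, each satisfying $\gamma_2(A)^2\le12$ and hence $\mathrm{OPT}(A)\le12m$, with the following property. Every online $\mu$-GDP mechanism has $\mathbb E\,\mathrm{Err}\ge rm/(80\mu^2)$ on some input.*

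All proofs are in the appendices.

## 3 Computing factorizations online

Fix $\lambda\ge0$ and let $f(s)=\sqrt{s+\lambda^2}-\lambda$. We take $\lambda=0$ except in Section 5. For $G\succeq0$ and $V\succ0$, define
$$\mathcal X(G,V)=V^{-1/2}f\big(V^{1/2}GV^{1/2}\big)V^{-1/2},\qquad \Phi(G,V)=\operatorname{tr}\big(V\mathcal X(G,V)\big).$$
When $\lambda=0$,
$$\mathcal X(G,V)\,V\,\mathcal X(G,V)=G. \tag{1}$$
By [1], the optimal offline factorization of a full-rank scalar workload has $C^\top C=\mathcal X(A^\top A,V)$, where the diagonal matrix $V$ solves
$$V=\mathcal B\big(V^{1/2}\mathcal X(A^\top A,V)V^{1/2}\big). \tag{2}$$

**Lemma 3.1.** *For a vector $a$, let $h(G,V)=\Phi(G+aa^\top,V)-\Phi(G,V)$.*

*(a) $\mathcal X(G,V)$ has the same range as $G$. It is nondecreasing in $G$ and nonincreasing in $V$.*

*(b) $h$ is nonincreasing in $G$ and nondecreasing in $V$. If $\lambda=0$, it is concave in $V$.*

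*(c) $aa^\top\preceq2h(G,V)\big(\mathcal X(G+aa^\top,V)+\lambda V^{-1}\big)$.*

*(d) If $V$ is block diagonal, then $\Phi(A^\top A,V)\le\sqrt{\mathrm{OPT}(A)\operatorname{tr}V}$.*

We impose (2) on increments. Let $G_t=\sum_{s\le t}a_sa_s^\top$, let $V_0=\omega I$ with $\omega>0$, and fix $c\in\{1,2\}$. Consider the recursion
$$\begin{aligned}\Delta_t&=\mathcal X(G_{t-1}+c\,a_ta_t^\top,V_t)-\mathcal X(G_{t-1},V_t),\\ V_t&=V_{t-1}+\mathcal B\big(V_t^{1/2}\Delta_tV_t^{1/2}\big).\end{aligned} \tag{3}$$
The matrix $\Delta_t\succeq0$ will specify the measurement taken in round $t$. The weights $V_t$ act as prices, which rise for a person as that person's budget is spent.

**Lemma 3.2.** *In each round, (3) has a block-diagonal solution $V_t\succeq V_{t-1}$. Any sequence of such solutions satisfies the following.*

*(a) $\operatorname{tr}V_t-\operatorname{tr}V_0=\sum_{s\le t}\operatorname{tr}(V_s\Delta_s)\le c\,\Phi(G_t,V_t)$.*

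*(b) If $\operatorname{tr}V_t\le\omega e^L$, then $\sum_{s\le t}\mathcal B(\Delta_s)$ has operator norm at most $L$ in the scalar case, and at most $(\sqrt2L+4)^2/\pi^2$ in general.*

*(c) $\sum_{s\le t}\Delta_s\succeq\mathcal X(G_t,V_t)$.*

*(d) In the scalar case with $\lambda=0$, the solution $V_t$ is unique and continuous in $a_t$. It maximizes an explicit strictly concave function of $N$ variables.*

> **Algorithm 1: Adaptive matrix mechanism**
>
> Set $\lambda=0$, $c=2$, $V_0=(B_0/N)I$ and $\hat x_0=0$. In round $t$:
>
> 1. Solve (3). If $\operatorname{tr}V_t>2B_0+4B_1$, halt.
> 2. Measure $y_t=\Delta_t^{1/2}x+\sigma z_t$, with $z_t\sim\mathcal N(0,I)$.
> 3. With $X_t=\mathcal X(G_{t-1},V_t)$, set $\hat x_t=(X_t+\Delta_t)^\dagger\big(X_t\hat x_{t-1}+\Delta_t^{1/2}y_t\big)$.
> 4. Answer $r_t=a_t^\top\hat x_t$.

By Lemma 3.1(a), the range of $\Delta_t$ lies in the span of $a_1,\dots,a_t$. Step 2 therefore reads only data that has already arrived.

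The choice $c=2$ is what handles adaptive queries. Each query is counted twice when it is measured, but only once in $G_t$. With $e_t=\hat x_t-x$, this gives the exact identity
$$\mathbb E\big[(a_t^\top e_t)^2+e_t^\top G_te_t\ \big|\ \text{everything before }z_t\big]=e_{t-1}^\top G_{t-1}e_{t-1}+\sigma^2\operatorname{tr}(V_t\Delta_t). \tag{4}$$
An analyst who aligns a query with the current error draws down the potential $e^\top Ge$, and so cannot exploit the same error repeatedly. The potential does not involve $V$, so changing the prices does not disturb it.

For nonadaptive queries, the recursion also controls every row separately.

**Theorem 3.3.** *Suppose $\gamma_2(A)\le\gamma$ for a known $\gamma>0$. There is a deterministic algorithm that, on receiving $a_t$, appends rows to a matrix $C$ and outputs $b_t$ with $a_t=C^\top b_t$. At all times $\|b_t\|\le2\gamma$, and every column of $C$ has norm at most $\sqrt{\ln2N}$.*

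An online factorization yields an online Gaussian mechanism. Theorem 2.2 thus shows that the optimal competitive ratio for the problem of [8], with $\gamma$ given, is $\Theta(\sqrt{\log N})$.

## 4 The matrix mechanism for adaptive optimizers

Let $g_1,\dots,g_T\in\mathbb R^d$ be an adaptive stream of clipped gradients. As in [1], one person changes one $g_s$ by a vector of norm at most $1$. Consider an optimizer with target iterates
$$\theta_t=-\sum_{s\le t}P_{t,s}\,g_s,$$
where the $d\times d$ matrices $P_{t,s}$ may depend on everything released before $\theta_t$. With preconditioners $P_1,P_2,\dots$, AdaGrad has $P_{t,s}=P_s$, and Adam has $P_{t,s}=(1-\beta)\sum_{i=s}^t\beta^{i-s}P_i$.

The preconditioners must be computed from released values. For example, second moments are prefix sums of squared gradients and can be released by a second mechanism. Let $A=(P_{t,s})$ be the workload that the run produces, and take each $g_s$ as a block.

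**Corollary 4.1.** *Suppose $\mathrm{OPT}(A)\in[B_0,B_1]$ always, and let $L=\ln\big(Td(2+4B_1/B_0)\big)$. There is a $\mu$-GDP mechanism releasing iterates $\hat\theta_t$ with*
$$\mathbb E\sum_t\|\hat\theta_t-\theta_t\|^2\le\frac{5\kappa}{\mu^2}\,\mathbb E\,\mathrm{OPT}(A).$$
*Here $\kappa=L$ if all $P_{t,s}$ are diagonal, and $\kappa=L^2$ in general.*

The benchmark is the optimal factorization for the realized preconditioners, computed as though they had been known before training. Reducing the full-matrix case to a finite universe would require a net of the unit ball and would put a factor $d$ into $\log N$. Matrix-valued prices avoid this loss.

## 5 Data sets of bounded size

Now let $x\in\mathbb N^N$ be the histogram of at most $n$ records. When $n$ is small, nonlinear mechanisms can be far more accurate than any matrix mechanism. We therefore use the benchmark
$$\mathrm{opt}_n(A)=\inf_{\mathcal M}\ \max_{\|x\|_1\le n}\ \mathbb E\|\mathcal M(x)-Ax\|^2,$$
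where $\mathcal M$ ranges over all $\mu$-GDP algorithms that know $A$ in advance.

**Theorem 5.1.** *Let $\mu\le1$, $n\ge1/\mu$ and $0<E_0\le E_1$. There is an interactive $\mu$-GDP mechanism such that, for every adaptive analyst that always has $\mathrm{opt}_n(A)\le E_1$,*
$$\mathbb E\,\mathrm{Err}\le O\big(\log^2(2N)\,\log(2E_1/E_0)\big)\cdot\big(\mathbb E\,\mathrm{opt}_n(A)+E_0\big).$$

The mechanism runs (3) with $\lambda>0$ to split each query in two. Algorithm 1 answers one part. The other part is answered by online regression over small data sets. This is an online counterpart of the decomposition in [3, 4].

## 6 Conclusions

In total squared error, not knowing the workload costs the matrix mechanism a factor $\Theta(\log N)$. Letting the analyst react to the noise does not change the order of this factor.

Several questions remain. Our adaptive guarantees concern expected total squared error, not the largest error over queries. We do not know whether the extra logarithms for blocks and for bounded data sets are necessary. The regression in Theorem 5.1 enumerates exponentially many candidates. Algorithm 1 uses dense matrices, so large-scale training would need structured approximations like those of [1]. We have not run experiments.

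## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The claim about the range holds because $f$ vanishes only at $0$. For the other claims in (a)–(c), we may assume $G\succ0$ by continuity.

(a) The formula $\sqrt s=\frac1\pi\int_0^\infty\frac{s}{s+u}u^{-1/2}\,du$ gives
$$f(s)=\frac1\pi\int_{\lambda^2}^\infty\frac{s}{s+\tau}\,\frac{\sqrt{\tau-\lambda^2}}{\tau}\,d\tau .$$
Hence
$$\mathcal X(G,V)=\frac1\pi\int_{\lambda^2}^\infty(V+\tau G^{-1})^{-1}\,\frac{\sqrt{\tau-\lambda^2}}{\tau}\,d\tau .$$
The integrand is nondecreasing in $G$ and nonincreasing in $V$.

(b) We have $\Phi(G,V)=\operatorname{tr}f(V^{1/2}GV^{1/2})$. Differentiating along $aa^\top$ gives
$$h(G,V)=\frac12\int_0^1a^\top\big(\mathcal X(G+s\,aa^\top,V)+\lambda V^{-1}\big)^{-1}a\,ds. \tag{5}$$
Both monotonicity claims now follow from (a). When $\lambda=0$, equation (1) gives
$$\mathcal X(G,V)^{-1}=G^{-1/2}(G^{1/2}VG^{1/2})^{1/2}G^{-1/2}.$$
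This is concave in $V$ because the square root is operator concave.

(c) The integrand in (5) is smallest at $s=1$, so its value there is at most $2h$. This is equivalent to the claim.

(d) Take an optimal factorization $A=BC$. Since $f(s)\le\sqrt s$,
$$\Phi(A^\top A,V)\le\|AV^{1/2}\|_*\le\|B\|_F\|CV^{1/2}\|_F .$$
Also $\|CV^{1/2}\|_F^2=\operatorname{tr}\big(V\mathcal B(C^\top C)\big)\le\operatorname{tr}V$. ∎

### A.2 Proof of Lemma 3.2

Let $G'=G_{t-1}+c\,a_ta_t^\top$, and view the right side of the second line of (3) as a continuous function of $V=V_t$. Its value is block diagonal and dominates $V_{t-1}$. Its trace is at most
$$\operatorname{tr}V_{t-1}+\Phi(G',V)\le\operatorname{tr}V_{t-1}+\sqrt{\operatorname{tr}G'\,\operatorname{tr}V}.$$
For large $M$, it therefore maps the compact convex set of block-diagonal $V\succeq V_{t-1}$ with $\operatorname{tr}V\le M$ into itself. Brouwer's theorem gives a solution.

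(a) The equality is the trace of (3). For $s\le t$, Lemma 3.1(b) gives
$$\operatorname{tr}(V_s\Delta_s)\le c\,[\Phi(G_s,V_s)-\Phi(G_{s-1},V_s)]\le c\,[\Phi(G_s,V_t)-\Phi(G_{s-1},V_t)].$$
The right side telescopes.

(b) Write $D_s=V_s-V_{s-1}$, so that $\mathcal B(\Delta_s)=V_s^{-1/2}D_sV_s^{-1/2}$. In the scalar case each diagonal entry of this matrix has the form $1-v_{s-1}/v_s\le\ln(v_s/v_{s-1})$. These sum to at most $L$.

In general, let $M=\omega e^L$ and use
$$V_s^{-1/2}=\frac1\pi\int_0^\infty(V_s+\tau I)^{-1}\tau^{-1/2}\,d\tau=P_s+R_s,$$
where $P_s$ is the integral over $[\omega e^{-L},\omega e^L]$. Since $V_s\succeq\omega I$, the remainder satisfies $\|R_s\|\le4/(\pi\sqrt M)$. So for any unit vector $u$,
$$\sum_s\|D_s^{1/2}R_su\|^2\le\frac{16}{\pi^2M}\sum_s\operatorname{tr}D_s\le\frac{16}{\pi^2}.$$

The inequality $K\preceq(I-K)^{-1}-I$, valid for $0\preceq K\prec I$, implies
$$(V_s+\tau I)^{-1}D_s(V_s+\tau I)^{-1}\preceq(V_{s-1}+\tau I)^{-1}-(V_s+\tau I)^{-1}.$$
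The right side integrates over $\tau>0$ to $\ln V_s-\ln V_{s-1}$. Cauchy–Schwarz in $\tau$ now gives
$$\sum_s\|D_s^{1/2}P_su\|^2\le\frac{2L}{\pi^2}\,u^\top(\ln V_t-\ln V_0)u\le\frac{2L^2}{\pi^2}.$$
The triangle inequality combines the two bounds.

(c) By induction and Lemma 3.1(a),
$$\sum_{s<t}\Delta_s\succeq\mathcal X(G_{t-1},V_{t-1})\succeq\mathcal X(G_{t-1},V_t).$$
Add $\Delta_t$ to both sides and use monotonicity in $G$.

(d) For $V=\operatorname{diag}(v)$ and $\lambda=0$, we have $\partial\Phi/\partial v_j=\frac12\mathcal X(G,V)_{jj}$. So (3) is the stationarity condition of
$$2\,[\Phi(G',V)-\Phi(G_{t-1},V)]+\sum_j\big((V_{t-1})_{jj}\ln v_j-v_j\big).$$
This function is strictly concave by Lemma 3.1(b), so the solution is unique. It is locally bounded in $a_t$ and solves a continuous equation, so it is continuous. ∎

### A.3 Proof of Theorem 3.3

Run (3) in the scalar case with $\lambda=0$, $c=1$ and $V_0=I/N$, on vectors $\sqrt{w_t}\,a_t$ whose weights are chosen below. In round $t$, append the rows of $\Delta_t^{1/2}$ to $C$.

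Let $W=\sum_{s\le t}w_s$. The weighted workload has $\mathrm{OPT}\le\gamma^2W$. For any choice of weights, Lemmas 3.1(d) and 3.2(a) therefore give
$$\operatorname{tr}V_t-1\le\sqrt{\gamma^2W\operatorname{tr}V_t}. \tag{6}$$

Let $V(w)$ be the solution in round $t$ with trial weight $w$, and let $h(w)=\operatorname{tr}V(w)-\operatorname{tr}V_{t-1}$. Both are continuous in $w$. By Lemma 3.1(c),
$$w\,a_ta_t^\top\preceq2h(w)\,\mathcal X\big(G_{t-1}+w\,a_ta_t^\top,V(w)\big). \tag{7}$$
Inequality (6) implies $\operatorname{tr}V_t\le\gamma^2W+2$. Hence $h(w)<2\gamma^2w$ for all large $w$.

If some $w>0$ has $h(w)=2\gamma^2w$, take $w_t=w$. Otherwise $h(w)<2\gamma^2w$ for every $w>0$. In that case take $w_t=0$ and let $w\to0$ in (7). In both cases,
$$a_ta_t^\top\preceq4\gamma^2\mathcal X(G_t,V_t)\preceq4\gamma^2C^\top C,$$
where the last step is Lemma 3.2(c). So $a_t=C^\top b_t$ for some $\|b_t\|\le2\gamma$.

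Our choices give $\operatorname{tr}V_t-1=2\gamma^2W$. Substituting this into (6) gives $\operatorname{tr}V_t\le2$. Lemma 3.2(b) then bounds each squared column norm by $\ln2N$. ∎

## B Proofs for Sections 2 and 4

### B.1 Proof of Theorem 2.1

*Privacy.* The matrices $V_t$ and $\Delta_t$, and the decision to halt, depend only on the queries. Every measurement is taken with $\operatorname{tr}V_t\le(B_0/N)e^L$. If the two streams differ by $u$, Lemma 3.2(b) gives $\sum_t\|\Delta_t^{1/2}u\|^2\le\kappa$. In the nonscalar case this uses $N\ge2$, which gives $L\ge\ln12$ and so $\sqrt2L+4\le\pi L$. The composition theorem applies to the releases $y_t/\sigma$, and the answers are post-processing.

*The prices.* Deleting rows cannot increase $\mathrm{OPT}$. By Lemmas 3.1(d) and 3.2(a),
$$\operatorname{tr}V_t-B_0\le2\sqrt{\mathrm{OPT}(A)\operatorname{tr}V_t}\le\tfrac12\operatorname{tr}V_t+2\,\mathrm{OPT}(A).$$
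Thus on every run
$$\operatorname{tr}V_t\le2B_0+4\,\mathrm{OPT}(A). \tag{8}$$
In particular, the algorithm never halts if $\mathrm{OPT}(A)\le B_1$.

*Accuracy.* The ranges of $X_t$ and $\Delta_t$ lie in the range of $X_t+\Delta_t$. Step 3 therefore gives
$$(X_t+\Delta_t)e_t=X_te_{t-1}+\sigma\Delta_t^{1/2}z_t .$$
Multiply by $V_t^{1/2}$ and take squared norms. By (1), the left side becomes
$$e_t^\top(G_{t-1}+2a_ta_t^\top)e_t=(a_t^\top e_t)^2+e_t^\top G_te_t .$$
On the right side, $V_t$, $\Delta_t$ and $X_te_{t-1}$ are determined before $z_t$ is drawn, so the cross term has conditional mean zero. By (1) again, $\|V_t^{1/2}X_te_{t-1}\|^2=e_{t-1}^\top G_{t-1}e_{t-1}$. This proves (4).

Pad the interaction with zero queries to a fixed length $T$, and sum (4) over rounds. Since $G_0=0$, Lemma 3.2(a) gives
$$\mathbb E\,\mathrm{Err}+\mathbb E\,e_T^\top G_Te_T=\sigma^2\,\mathbb E[\operatorname{tr}V_T-B_0].$$
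The theorem follows from (8). ∎

### B.2 Proof of Corollary 4.1

Ask for the $d$ coordinates of $\theta_t$ as $d$ queries. The general case is then Theorem 2.1 with $N=Td$.

If every $P_{t,s}$ is diagonal, run the scalar version of Algorithm 1. Passing to singleton blocks can only decrease $\mathrm{OPT}$, so the accuracy bound holds. Each query involves one model coordinate, so each $\Delta_t$ is a direct sum over model coordinates. The block of $\sum_t\Delta_t$ belonging to a gradient $g_s$ is therefore diagonal, with entries at most $L$. This gives privacy for any change to $g_s$ of norm at most $1$. ∎

### B.3 Proof of Theorem 2.2

Index the coordinates by pairs $(j,s)$ with $j\in[2^r]$ and $s\in\{\pm1\}^r$. Define $q_{i,j}(x)=\sum_ss_i\,x_{j,s}$.

Let $J_0=[2^r]$, and let $J_i$ be a uniformly random half of $J_{i-1}$, so that $J_r=\{j^*\}$. In phase $i=1,\dots,r$, apply an orthogonal Hadamard matrix to $(q_{i,j})_{j\in J_i}$. Ask each of the resulting queries $2^i$ times. Every phase has $2^r$ queries.

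*Offline.* Let $i(j)$ be the last phase containing $j$, and let $\rho=(1-2^{-1/2})^{-1}$. For each $j\in J_i$, measure $q_{i,j}$ with independent noise of variance $\rho\,2^{(i(j)-i)/2}$. The squared sensitivity, relative to the noise, is at most $\rho^{-1}\sum_{l\ge0}2^{-l/2}=1$.

At most a $2^{-l}$ fraction of $J_i$ has $i(j)=i+l$. Each query therefore has variance at most $\rho\sum_{l\ge0}2^{-l/2}=\rho^2<12$. Hence $\gamma_2(A)^2\le12$.

*Online.* Let $g=\lfloor\sqrt r/(2\mu)\rfloor\ge\sqrt r/(4\mu)$. Draw independent uniform strings $s^j\in\{\pm1\}^r$. Set $x_{j,s^j}=g$ and all other entries to zero, so that $q_{i,j}=g\,s_i^j$.

Average the repeated answers of phase $i$ and invert the Hadamard matrix. This gives estimates $\hat q_{i,j}$ whose average squared error over $J_i$ is at most the average squared error of the phase. Given the data and everything through phase $i$, the index $j^*$ is uniform on $J_i$. Therefore
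$$\sum_i\mathbb E\big(\hat q_{i,j^*}-g\,s_i^{j^*}\big)^2\le2^{-r}\,\mathbb E\,\mathrm{Err}. \tag{9}$$

Condition on the sets $J_i$ and on $s^j$ for $j\ne j^*$. The input is at distance $g$ from a fixed input, namely the one with the entries of $j^*$ set to zero. By group privacy [10], the KL divergence between the two output laws is at most $g^2\mu^2/2\le r/8$. The mutual information between $s^{j^*}$ and the answers is thus at most $r/8$.

Suppose the signs of $\hat q_{i,j^*}$ had average error probability at most $1/5$. By Fano's inequality, this information would be at least $r(\ln2-H(1/5))>r/8$, where $H$ is binary entropy in nats. So the average error probability exceeds $1/5$, and the left side of (9) is at least $rg^2/5$. This gives $\mathbb E\,\mathrm{Err}\ge mg^2/5\ge rm/(80\mu^2)$. ∎

## C Proofs for Section 5

Put $g=\lfloor1/\mu\rfloor$ and $k=\lfloor n/g\rfloor$, so that $n/k\le2/\mu$. Write $c_j$ for the columns of $A$. Define
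$$H_k(A)=\max_{j_1,\dots,j_k}\ \frac1k\,\big\|[c_{j_1},\dots,c_{j_k}]\big\|_*^2,$$
where repeated indices are allowed. Deleting rows cannot increase $H_k$.

**Lemma C.1.** $H_k(A)\le27\mu^2\,\mathrm{opt}_n(A)$.

*Proof.* Let the maximizing tuple use the columns $j\in J$ with multiplicities $m_j$. By duality of the nuclear and operator norms, there are vectors $u_j$ with $\sum_ju_ju_j^\top\preceq I$ and
$$\sqrt{kH_k(A)}=\sum_{j\in J}\sqrt{m_j}\,\langle u_j,c_j\rangle .$$
Cauchy–Schwarz gives $\sum_j\langle u_j,c_j\rangle^2\ge H_k(A)$.

We apply Assouad's method with $x$ uniform on $\{0,g\}^J$. Two such inputs that differ only in coordinate $j$ give $1$-GDP output laws, whose total variation distance is below $0.4$. Their values of $\langle u_j,Ax\rangle$ differ by $g\langle u_j,c_j\rangle$. Hence
$$\mathbb E\langle u_j,\mathcal M(x)-Ax\rangle^2\ge\tfrac{0.6}{4}\,g^2\langle u_j,c_j\rangle^2 .$$
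Sum over $j$ and use $g\ge1/(2\mu)$. ∎

**Lemma C.2.** *If $H_k(A)\le B$ and $\lambda=2B/k>0$, then $\Phi(A^\top A,V)\le\frac12\operatorname{tr}V+B$ for every diagonal $V\succ0$.*

*Proof.* Start from $M=0$. For $k$ steps, add the matrix $c_jc_j^\top$ that most increases $\operatorname{tr}\sqrt M$. At the end, $\operatorname{tr}\sqrt M\le\sqrt{kB}$.

Apply Lemma 3.1 with identity weights and $\lambda=0$. By part (b), the gains are nonincreasing, so adding any further column gains at most $\rho=\sqrt{B/k}$. By parts (a) and (c),
$$c_jc_j^\top\preceq2\rho\sqrt{M+c_jc_j^\top}\preceq2\rho\big(\sqrt M+\rho I\big)=:Z .$$
Thus $Z\succeq\lambda I$, $\operatorname{tr}(Z-\lambda I)\le2B$, and $c_j^\top Z^{-1}c_j\le1$ for all $j$.

Let $S=AVA^\top$. We have $\operatorname{tr}\sqrt{S+\lambda^2I}\le\frac12\operatorname{tr}\big(Z+(S+\lambda^2I)Z^{-1}\big)$ and $\lambda^2Z^{-1}\preceq\lambda I$. Therefore
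$$\Phi(A^\top A,V)=\operatorname{tr}f(S)\le\tfrac12\operatorname{tr}(SZ^{-1})+\tfrac12\operatorname{tr}(Z-\lambda I)\le\tfrac12\operatorname{tr}V+B.\qquad∎$$

**Lemma C.3.** *Let $L=\ln4N$. If $H_k(A)\le B$, the queries can be split online, without reading the data, as $a_t=a_t'+a_t''$ with*
$$\mathrm{OPT}(A')\le6BL,\qquad \max_j\sum_t(a''_{t,j})^2\le4BL/k .$$

*Proof.* Run (3) with $c=1$, $\lambda=2B/k$ and $V_0=(B/N)I$. Lemmas 3.2(a) and C.2 give $\operatorname{tr}V_t\le4B$. So the numbers $h_t=\operatorname{tr}(V_t\Delta_t)$ sum to at most $3B$. By Lemma 3.2(b), $\sum_t\Delta_t$ has diagonal entries at most $L$.

In round $t$, let $b=V_t^{1/2}a_t$ and $Z=(V_t^{1/2}G_tV_t^{1/2}+\lambda^2I)^{1/2}$. Define
$$a_t'=V_t^{-1/2}(Z-\lambda I)(Z+\lambda I)^{-1}b,\qquad a_t''=2\lambda V_t^{-1/2}(Z+\lambda I)^{-1}b .$$

Lemma 3.1(c) gives $b^\top(Z-\lambda I)(Z+\lambda I)^{-2}b\le b^\top Z^{-1}b\le2h_t$. Since $\mathcal X(G_t,V_t)=V_t^{-1/2}(Z-\lambda I)V_t^{-1/2}$, Lemma 3.2(c) yields
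$$a_t'a_t'^\top\preceq2h_t\,\mathcal X(G_t,V_t)\preceq2h_t\sum_s\Delta_s .$$
Factoring $A'$ through $C=(\sum_s\Delta_s/L)^{1/2}$ gives $\mathrm{OPT}(A')\le2L\sum_th_t\le6BL$.

Next let $E=V_t^{1/2}\Delta_tV_t^{1/2}$. Then $(Z-E)^2=Z^2-bb^\top$, so $ZE+EZ\succeq bb^\top$. Consequently
$$(Z+\lambda I)E(Z+\lambda I)=(Z-\lambda I)E(Z-\lambda I)+2\lambda(ZE+EZ)\succeq2\lambda\,bb^\top .$$
This says that $a_t''a_t''^\top\preceq2\lambda\Delta_t$. Summing the diagonal entries gives the second bound. ∎

**Lemma C.4.** *Suppose adaptive queries always satisfy $\max_j\sum_ta_{t,j}^2\le\Lambda$. There is a $\nu$-GDP mechanism with*
$$\mathbb E\,\mathrm{Err}\le4k\Lambda\ln(N+1)/\nu^2+n^2\Lambda/k$$
*on every histogram of size at most $n$.*

*Proof.* Release $y_t=a_t^\top x+\sigma\xi_t$, with $\xi_t\sim\mathcal N(0,1)$ and $\sigma^2=\Lambda/\nu^2$. This is $\nu$-GDP.

The estimator uses exponential weights, analyzed as in [16]. A *candidate* is a $k$-tuple of standard basis vectors or zeros, and it represents $n/k$ times their sum. Let $\pi_t$ be the distribution on the $(N+1)^k$ candidates with
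$$\pi_t(u)\propto\exp\Big(-\sum_{s\le t}(y_s-a_s^\top u)^2/(4\sigma^2)\Big).$$
Answer $r_t=\mathbb E_{\pi_t}a_t^\top u$.

Put $d_t(u)=a_t^\top(u-x)/\sigma$ and $Z_t=\mathbb E_{\pi_0}\exp\big(-\frac14\sum_{s\le t}(d_s^2-2\xi_sd_s)\big)$. Jensen's inequality gives
$$\ln(Z_{t-1}/Z_t)\ge\tfrac14\,\mathbb E_{\pi_t}[d_t^2-2\xi_td_t].$$
Gaussian integration by parts gives $\mathbb E[2\xi_t\,\mathbb E_{\pi_t}d_t]=\mathbb E\operatorname{Var}_{\pi_t}(d_t)$. So the right side has expectation $\frac14\mathbb E(\mathbb E_{\pi_t}d_t)^2$. Summing over rounds gives $\mathbb E\,\mathrm{Err}\le-4\sigma^2\,\mathbb E\ln Z_T$.

Following Maurey's method, let $q$ draw the $k$ entries of a candidate independently. Each entry is basis vector $j$ with probability $x_j/n$, and zero with the remaining probability. On every run, $\mathbb E_qd_t=0$ and $\sum_t\mathbb E_qd_t^2\le n^2\Lambda/(k\sigma^2)$. The Gibbs variational inequality then gives
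$$-\ln Z_T\le k\ln(N+1)+n^2\Lambda/(4k\sigma^2).\qquad∎$$

**Proof of Theorem 5.1.** First fix $B$ and $\nu\le\mu$, and suppose $H_k(A)\le B$. Split the queries by Lemma C.3. Answer $a_t'$ by Theorem 2.1 with $B_0=B_1=6BL$, and answer $a_t''$ by Lemma C.4. Give each part privacy parameter $\nu$, and add the two answers. Each part faces a randomized adaptive analyst, so both guarantees apply. Since $n/k\le2/\mu$, the expected error is $O(B\log^2(2N)/\nu^2)$.

Now use $p=1+\lceil\log_2(E_1/E_0)\rceil$ independent copies of this mechanism. Their budgets are $27\mu^22^iE_0$ for $0\le i<p$, and each has $\nu^2=\mu^2/(2p)$. Send each query to the first copy whose budget is at least $H_k$ of the workload so far, including that query. Halt if there is no such copy.

This rule depends only on the queries, and every copy receives a workload within its budget. The composition theorem gives $\mu$-GDP. By Lemma C.1, the mechanism never halts when $\mathrm{opt}_n(A)\le E_1$. By the same lemma, the budgets of the copies used sum to $O\big(\mu^2(\mathrm{opt}_n(A)+E_0)\big)$. Applying the fixed-budget bound to each copy, conditionally on the history when it is first used, completes the proof. ∎
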